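# A General Theory of Finite Diagnosers: Fault Sequences Are Easier than Fault Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

A diagnoser is a finite deterministic automaton that reads the observation of a discrete event system and returns its diagnosis. When diagnoses are sets of faults, every finite-state system has one. When they record the number or the order of faults, as in the general theory of Grastien, Haslum and Thiébaux, a diagnoser need not exist. In this paper, we determine when the minimal diagnosis of a system, given as an explicit finite automaton, has a diagnoser. We show that the question is decidable for every well partially ordered hypothesis space with effectively regular descendant properties and finitely many fault sequences per hypothesis. We then establish its exact complexity for the two main infinite spaces. For multisets of faults the problem is TOWER-complete, and the worst-case size of the smallest diagnoser is a tower of exponentials of height linear in the number of faults. For sequences of faults, although they are more informative, the problem is elementary: it is co-2NEXPTIME-complete. The reason is a gap theorem: over all observations, the minimal fault sequences of a system are either unbounded or of at most doubly exponential length. Finally, we show that it is decidable whether the minimal multiset diagnosis can be produced by a diagnoser with additive output counters.

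## 1 Introduction

There are two classical ways to diagnose a discrete event system (DES). One reasons about each observation as it arrives. The other compiles the model off-line into a *diagnoser*, a deterministic automaton whose states are labelled with diagnoses (Sampath et al., 1995). When a hypothesis is a set of faults, compilation is always possible, at a cost that is at most doubly exponential (see Rintanen, 2007).

Grastien, Haslum and Thiébaux (2023) extended diagnosis from first principles to well partially ordered hypothesis spaces. Their main infinite examples are the multiset hypothesis space (MHS), which counts the occurrences of each fault, and the sequence hypothesis space (SqHS), which also records their order. They showed that the minimal diagnosis of any one observation is finite and can be found by consistency tests. They set compilation aside for these spaces, on the ground that the diagnoser would be infinite.

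Whether it is infinite depends on the system. A diagnoser exists exactly when finitely many hypotheses contain the minimal diagnoses of *all* observations. This is also the condition under which any diagnosis algorithm can truncate the hypothesis space in advance without losing a minimal candidate. We ask whether the condition can be decided, and where the space may be truncated when it holds.

With a single fault, this is the limitedness problem for distance automata, solved by Hashiguchi (1982). Limitedness and its extensions ask whether every input has *some* cheap run. With several faults we must bound *every* run that no other run dominates, and the runs that can dominate it change with the input.

One expects sequences to be the harder case. For a single observation, diagnosis in SqHS is at least as hard as in MHS (Grastien et al., 2023). Moreover, the generic bounds for the subword order are far larger than those for the product order (Figueira et al., 2011; Schmitz & Schnoebelen, 2011). Our main result is that for compilation the opposite holds.

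| Space | Existence of a diagnoser | Largest minimal candidate | Smallest diagnoser |
|---|---|---|---|
| Sets (known) | always | at most $k$ | at most doubly exponential |
| SqHS | co-2NEXPTIME-complete | doubly exponential | four-fold exponential |
| MHS | TOWER-complete | tower of height $\Theta(k)$ | tower of height $\Theta(k)$ |

Here the system is an explicit finite automaton, and its number $k$ of faults is part of the input. The last two columns give the worst case over systems that have a diagnoser. The SqHS bounds are tight up to a polynomial in the top exponent, already for three faults.

The difficult part is the upper bound for sequences. Its proof rests on the fact that an attempt to embed one word into another is summarised by a single position, and that only polynomially many positions can be reached in a given number of steps. This lets us pump an observation without creating a better explanation of it, at a cost that does not depend on the explanation being protected.

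Section 2 gives motivating examples and Section 3 defines the problem. Section 4 develops the pumping argument, and Section 5 applies it to SqHS. Section 6 treats general spaces, MHS, and diagnosers with counters. Section 7 discusses related work, and Section 8 concludes.

## 2 Motivating Examples

**Example 1.** A transient fault $t$ raises one alarm each time it occurs. After two occurrences the component is worn, and it may also raise alarms spontaneously. For $i\ge2$ alarms the candidates are $t^2,\dots,t^i$. The complete diagnosis takes infinitely many values, but the minimal diagnosis is always $\{\varepsilon\}$, $\{t\}$ or $\{tt\}$. A diagnoser with three states computes it.

**Example 2.** Suppose instead that alarms become spontaneous only after a different fault $p$. For $i\geq1$ alarms the minimal diagnosis is $\{p,t^i\}$. Every observation has an explanation with at most one fault, so the system is limited in Hashiguchi's sense. Nevertheless it has no diagnoser.

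## 3 The Diagnoser Problem

### 3.1 Systems and Hypothesis Spaces

A *system* $M$ is a nondeterministic finite automaton with initial and final states. Each transition is labelled with an observable event, with a fault from a set $F$, or with $\varepsilon$. We write $n$ for the number of states and $k=|F|\ge1$. The observable events on a path form its *observation*, and its faults form its *fault word*. A *behaviour* is a path from an initial state to a final state.

A *hypothesis space* is a well partially ordered set $(\mathbb H,\preceq)$ with a map $\mathit{hypo}:F^*\to\mathbb H$. The *candidates* of an observation $o$ are the images of the fault words of the behaviours with observation $o$. The minimal candidates form the *minimal diagnosis* $\Delta_\preceq(o)$. Every candidate lies above a minimal one.

In SqHS, $\mathit{hypo}$ is the identity and $\preceq$ is the (scattered) subword order. In MHS, $\mathit{hypo}(u)\in\mathbb N^F$ counts the letters of $u$, and $\preceq$ is componentwise.

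**Definition 1.** A hypothesis space is *admissible* if every hypothesis is the image of finitely many fault words and, given $u\in F^*$, one can compute a finite automaton for $\{v\mid \mathit{hypo}(u)\preceq\mathit{hypo}(v)\}$.

SqHS and MHS are admissible. So is the ordered multiset space of Grastien et al., in which counts are compared lexicographically.

### 3.2 Diagnosers

**Definition 2.** A *diagnoser* is a complete deterministic finite automaton over the observable events in which the state reached on $o$ is labelled $\Delta_\preceq(o)$. A system is *bounded* if $\bigcup_o\Delta_\preceq(o)$ is finite.

**Lemma 1.** *In an admissible space, a system has a diagnoser if and only if it is bounded. If all fault words mapped to minimal candidates have length at most $K$, then $2^{n(k+1)^K}$ states suffice.*

**Proof:** A diagnoser has finitely many labels, and each is a finite set. Conversely, let the state reached on $o$ be the set of pairs $(q,u)$ with $|u|\le K$ such that some path from an initial state to $q$ has observation $o$ and fault word $u$. The pairs with $q$ final give a set of candidates that contains $\Delta_\preceq(o)$. Its minimal elements are the label. □

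We write $\exp_j$ for the $j$-fold iterate of $x\mapsto2^x$. TOWER is the class of problems solvable in time, or equivalently space, bounded by a tower of exponentials of elementary height. Hardness for it is under elementary reductions (Schmitz, 2016).

Our lower bounds do not depend on the use of final states. Add an observable end marker leading from the final states to a new sink, add a fault-free branch that accepts every observation without the marker, and make all states final. The resulting model is prefix-closed. Its minimal diagnoses are the old ones, together with $\emptyset$ and the fault-free one.

## 4 Pumping Observations

Throughout this section, $\preceq$ is the subword order. We fix a word $w\in F^*$ and an integer $K\ge|w|$. Our aim is to simplify an observation without making it easier for its fault words to embed into $w$. No bound in this section depends on $w$ or $K$.

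### 4.1 Positions

The *positions* are $0,1,\dots,|w|,\infty$. For a position $p$ and a fault $f$, let $p\cdot f$ be the first position after $p$ at which $w$ has the letter $f$, or $\infty$ if there is none. We extend this to words letter by letter. Then $u\preceq w$ if and only if $0\cdot u<\infty$. Also $p\le p\cdot u$, and $p\cdot u$ is monotone in both $p$ and $u$. Let
$$\mathrm{Reach}_\ell(p)=\{p\cdot u\mid |u|\le\ell\}\setminus\{\infty\}.$$

**Lemma 2.**
*(a) If $p\le s\le p\cdot u<\infty$, then $p\cdot u\in\mathrm{Reach}_{|u|}(s)$.*
*(b) $|\mathrm{Reach}_\ell(p)|\le(\ell+1)^k$.*

**Proof:** (a) Write $u=u'u''$, where $u'$ is the longest prefix with $p\cdot u'\le s$. If $u''$ is empty, then $p\cdot u=s$. Otherwise the first letter of $u''$ does not occur at the positions in $(p\cdot u',s]$, so $p\cdot u=s\cdot u''$.

(b) Let $r(j,\ell)$ be the largest number of finite positions reachable from $0$ in at most $\ell$ steps, in any word with at most $j$ distinct letters. Then $r(0,\ell)=r(j,0)=1$.

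Take a word with exactly $j\ge1$ distinct letters, and let $s$ be the first position by which all have appeared. At most $r(j-1,\ell)$ reachable positions are smaller than $s$. A first step never leads to a finite position beyond $s$. By (a), the other reachable positions therefore lie in $\mathrm{Reach}_{\ell-1}(s)$.

Hence $r(j,\ell)\le r(j-1,\ell)+r(j,\ell-1)$, which gives $r(k,\ell)\le\binom{\ell+k}{k}\le(\ell+1)^k$. Apply this to the suffix of $w$ after $p$. □

### 4.2 Matrices

We use matrices whose entries are antichains of fault words of length at most $K$. The entry $(AA')(i,j)$ consists of the minimal words $uv$ with $|uv|\le K$, $u\in A(i,l)$ and $v\in A'(l,j)$ for some $l$. This product is associative. The *weight* $\|A\|$ is the greatest length of a word in $A$, or $0$ if there is none. Thus $\|AA'\|\le\|A\|+\|A'\|$.

Matrices act on vectors of positions by
$$(\varphi A)(j)=\min\{\varphi(i)\cdot u\mid u\in A(i,j),\ i\text{ arbitrary}\},\qquad\min\emptyset=\infty .$$
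The action is monotone for the componentwise order on vectors. It satisfies $\varphi(AA')=(\varphi A)A'$, because words longer than $K$ send every position to $\infty$.

For a non-empty observation $z$, let $[z](p,q)$ consist of the minimal fault words of length at most $K$ on paths from $p$ to $q$ with observation $z$. Then $[zz']=[z][z']$. If $z$ is a single event, removing unobservable cycles shows that $\|[z]\|\le2n$.

There are finitely many matrices of each size, so every square matrix has an idempotent power.

**Lemma 3.** *Let $E=W^N$ be an idempotent power of an $r\times r$ matrix, and let $Z=\{i\mid\varepsilon\in E(i,i)\}$. Then $\|E\|\le2r^2\|W\|$. Moreover $E=E_{\cdot Z}E_{Z\cdot}$, where the two factors keep only the columns, respectively the rows, in $Z$.*

**Proof:** View $W$ as a graph whose edges are labelled with words. Let $u\in E(i,j)$. For every $m\geq1$, the word $u$ labels a walk of $mN$ steps from $i$ to $j$. At most $K$ of these steps have a non-empty label. For large $m$, the walk therefore contains $r$ consecutive blocks of $N$ steps with empty labels.

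Two of the $r+1$ boundaries of these blocks are at the same vertex, and this vertex belongs to $Z$. Hence $u$ lies above a word of $(E_{\cdot Z}E_{Z\cdot})(i,j)$. Conversely, every word of that entry lies above a word of $(EE)(i,j)=E(i,j)$. The two antichains are thus equal.

The walk also visits a cycle with empty label and length $c\le r$. Before and after one such visit, delete closed subwalks of length divisible by $c$ until each side has fewer than $rc$ steps. Then restore the length $mN$ by repeating the cycle. The new label is a subword of $u$, so it equals $u$ by minimality. Its length is at most $2r^2\|W\|$. □

### 4.3 Increasing Pairs

Dickson's lemma provides an increasing pair in every infinite sequence of vectors. For sequences generated by matrices of small weight, such a pair appears early. Put $\eta=(5kn)^{n+1}$.

**Lemma 4.** *Let $b>n$ and let $A_1,\dots,A_R$ be $n\times n$ matrices of weight at most $b$. Let $\varphi_0$ be any vector, let $\varphi_t=\varphi_{t-1}A_t$, and let $q_0,\dots,q_R$ be any states. If $R\ge b^\eta$, there are $s<t$ with $q_s=q_t$ and $\varphi_s\le\varphi_t$.*

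**Proof:** Suppose there is no such pair. A *node* is a pair $(t,j)$ with $\varphi_t(j)<\infty$, and $\varphi_t(j)$ is its *value*. For each node with $t\ge1$, choose one *parent* $(t-1,i)$ such that $\varphi_t(j)=\varphi_{t-1}(i)\cdot u$ with $|u|\le b$. A *thread* over an interval of times has one node at each time, each the parent of the next. Values do not decrease along a thread.

Let $\ell_m$ be the largest number of times in an interval that carries $m$ disjoint threads, or $0$ if there is no such interval. Then $\ell_{n+1}=0$ and $\ell_0=R+1$. We show that, for $m\le n$ and $\ell=\ell_{m+1}$,
$$\ell_m\le\ell+n(n+1)^n(b\ell+1)^{kn}.\tag{1}$$

Take an interval $[s,t]$ with $\ell_m$ times that carries $m$ disjoint threads, and write $\theta_a(\tau)$ for the value of thread $a$ at time $\tau$. Let $(\tau,j)$ be a node with $s+\ell\le\tau\le t$. Following parents gives a thread over the $\ell+1$ times in $[\tau-\ell,\tau]$. By the definition of $\ell$, it meets one of the $m$ threads, say thread $a$. Since parents are unique, the two coincide at time $\tau-\ell$. Therefore
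$$\varphi_\tau(j)=\theta_a(\tau-\ell)\cdot u\quad\text{for some }|u|\le b\ell.\tag{2}$$
The *type* of $\tau$ consists of $q_\tau$ and, for each $j$, this index $a$, or $0$ if $\varphi_\tau(j)=\infty$. There are at most $n(n+1)^n$ types.

Consider times $\tau_1<\dots<\tau_g$ of one type, with $g\ge2$, along which coordinate $j$ strictly decreases. Let $a$ be their index for $j$, and put $x=\theta_a(\tau_g-\ell)$. For every $i$,
$$\theta_a(\tau_i-\ell)\le x\le\varphi_{\tau_g}(j)\le\varphi_{\tau_i}(j).$$
By (2) and Lemma 2(a), all $g$ values lie in $\mathrm{Reach}_{b\ell}(x)$. Hence $g\le(b\ell+1)^k$.

Now label each $\tau\in[s+\ell,t]$ with its type and, for each $j$, the length of the longest such decreasing sequence ending at $\tau$. If $\tau<\tau'$ had the same label, no coordinate could decrease from $\tau$ to $\tau'$, and they would form an increasing pair. So the labels are distinct, which proves (1).

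Put $y_m=b(\ell_m+1)$. Then $y_{n+1}=b$. Since $y_{m+1}\ge b>n$, inequality (1) gives
$$y_m\le y_{m+1}+y_{m+1}^{\,n+2+kn}\le y_{m+1}^{\,5kn}.$$
Thus $R<y_0\le b^\eta$, a contradiction. □

### 4.4 Replacing a Factor

For $\Gamma\subseteq F$, a *$\Gamma$-path* is a path all of whose faults belong to $\Gamma$. Put
$$\kappa=14kn\eta,\qquad B=(2n+2)^{\kappa^n}.$$

**Lemma 5.** *Let $\varphi$ be a vector, and let $z$ be the non-empty observation of a $\Gamma$-path from $p$ to $q$. Then some $\Gamma$-path from $p$ to $q$ has a non-empty observation $z'$ with $\varphi[z']\ge\varphi[z]$ and $\|[z']\|\le B$.*

**Proof:** Call a non-empty $z'$ a *substitute* for $z$ if it is the observation of a $\Gamma$-path from $p$ to $q$ and $\varphi[z']\ge\varphi[z]$. An *$(r,b)$-piece* is a non-empty observation whose matrix is $UV$, where $U$ is $n\times r$, $V$ is $r\times n$, and both have weight at most $b$.

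*Claim.* Let $1\le r\le n$ and $b\ge2n+2$. If $z$ is a concatenation of $(r,b)$-pieces, it has a substitute that either has a matrix of weight at most $b^\kappa$ or is a concatenation of $(r-1,b^\kappa)$-pieces.

Single events are $(n,2n+2)$-pieces, and a concatenation of pieces with $r=0$ has weight $0$. So at most $n$ applications of the claim prove the lemma.

To prove the claim, choose a substitute $z_1\cdots z_R$ made of as few $(r,b)$-pieces as possible. Write $A_t=[z_t]=U_tV_t$, $\varphi_0=\varphi$ and $\varphi_t=\varphi_{t-1}A_t$. Let $q_t$ be the state of the $\Gamma$-path after $t$ pieces. The pairs $(q_t,\varphi_t)$ with $t\ge1$ are distinct, since otherwise we could delete pieces. Put
$$D=1+n\bigl(n(b+1)^k+1\bigr)^n,\qquad L=D\,(2bD)^\eta .$$
Then $D\le b^{4kn}$, $L\le b^{10kn\eta}$ and $12n^2bL\le b^\kappa$.

If $R<L$, the weight is at most $2bL$ and we are done. Otherwise cut the sequence into *windows* of between $L$ and $2L$ pieces. We turn each window into an $(r-1,b^\kappa)$-piece.

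*Finding a loop.* Group the first $L$ pieces of the window into blocks of $D$ pieces, and apply Lemma 4 to the blocks with weight bound $2bD$. This gives a segment $z_s\cdots z_t$ of at least $D$ pieces with $q_{s-1}=q_t$ and $\varphi_{s-1}\le\varphi_t$. For $s\le\tau\le t$ define
$$\chi_\tau=\varphi_{\tau-1}U_\tau,\qquad W_\tau=V_\tau A_{\tau+1}\cdots A_t\,A_s\cdots A_{\tau-1}U_\tau .$$
The matrix $W_\tau$ is $r\times r$, and $\varphi_{s-1}\le\varphi_t$ gives $\chi_\tau\le\chi_\tau W_\tau$.

*Some coordinate has no fault-free cycle.* We show that, for some $\tau$, the idempotent power $W_\tau^N$ has a diagonal entry without $\varepsilon$. Suppose not. For $\tau>s$ write $W_\tau=XY$, where
$$X=V_\tau A_{\tau+1}\cdots A_tU_s,\qquad Y=V_sA_{s+1}\cdots A_{\tau-1}U_\tau .$$
Then $\chi_\tau X\ge\chi_s$ and $\chi_sY=\chi_\tau$. Fix $j$. Since $\varepsilon\in W_\tau^N(j,j)$, there is an $i$ with $\varepsilon\in X(j,i)$ and $\varepsilon\in(YW_\tau^{N-1})(i,j)$. Hence
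$$\chi_s(i)\le(\chi_\tau X)(i)\le\chi_\tau(j)\le(\chi_\tau W_\tau^{N-1})(j)=(\chi_sYW_\tau^{N-1})(j)\le\chi_s(i).$$
So every entry of every $\chi_\tau$ is an entry of $\chi_s$. The entries of $\varphi_\tau=\chi_\tau V_\tau$ then lie in $\{\infty\}\cup\bigcup_i\mathrm{Reach}_b(\chi_s(i))$. By Lemma 2(b), the segment has fewer than $D$ distinct pairs $(q_\tau,\varphi_\tau)$. This is a contradiction.

*Pumping.* Take such a $\tau$ and its exponent $N$, and replace the segment by $N+1$ copies of itself. Their matrix is
$$(A_s\cdots A_{\tau-1}U_\tau)\;W_\tau^N\;(V_\tau A_{\tau+1}\cdots A_t).$$
By Lemma 3, $W_\tau^N$ factors through at most $r-1$ coordinates and has weight at most $2n^2\cdot4bL$. The matrix of the new window therefore factors through $r-1$ coordinates, padding with empty entries if necessary. Both factors have weight at most $4bL+8n^2bL\le b^\kappa$.

Since $q_{s-1}=q_t$, the $\Gamma$-path can be pumped as well. Since $\varphi_{s-1}\le\varphi_t$, the copies send every vector above $\varphi_{s-1}$ to a vector above $\varphi_t$. By monotonicity, pumping in all windows gives a substitute. □

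## 5 The Sequence Hypothesis Space

### 5.1 The Gap Theorem

An *atom* is a language $\{\varepsilon,f\}$ with $f\in F$, or $\Gamma^*$ with $\Gamma\subseteq F$. A *product* is a concatenation of atoms. Products are closed under subwords. The set ${\downarrow}v$ of subwords of $v$ is a product of $|v|$ atoms.

For non-empty $\Gamma$, let $\gamma_\Gamma$ be a fixed listing of $\Gamma$ repeated $3B$ times. Put
$$m=k(3B+1),\qquad \Lambda(n,k)=m^k=2^{(2kn)^{O(n^2)}}.$$

**Theorem 1.** *For a system with $n$ states and $k$ faults, the following are equivalent in SqHS.*

1. *The system has no diagnoser.*
2. *Some minimal candidate of some observation is longer than $\Lambda(n,k)$.*
3. *There are products $P,P'$ with at most $m\Lambda(n,k)$ atoms in total, a non-empty $\Gamma\subseteq F$, and a non-empty observation that has a candidate in $P\,\Gamma^*P'$ and none in $P\,({\downarrow}\gamma_\Gamma)\,P'$.*

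**Proof:** (1 ⇒ 2) This follows from Lemma 1.

(2 ⇒ 3) Call a word with set of letters $\Gamma\ne\emptyset$ *rich* if $\gamma_\Gamma$ is a proper subword of it. We first show that a word $v$ with at most $j$ distinct letters is a concatenation of fewer than $m^j$ factors, each rich or a single letter.

This is clear if $v$ is empty or rich. Otherwise let $\Gamma$ be its set of letters and take $f\in\Gamma$. The leftmost embedding of $\gamma_\Gamma f$ into $v$ fails after matching fewer than $m$ letters. It cuts $v$ into the matched letters and at most $m$ gaps, each missing a letter of $\Gamma$. By induction we obtain at most $(m-1)+m(m^{j-1}-1)<m^j$ factors.

Let $\delta$ be a minimal candidate of $o$ that is longer than $m^k$. The observation $o$ is non-empty, because minimal candidates of the empty observation are shorter than $n$. The factorisation of $\delta$ has $g\ge1$ rich factors. For $0\le i\le g$, form a product $J_i$ as follows:

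- replace each single letter $f$ by $\{\varepsilon,f\}$;
- replace each of the first $i$ rich factors by $\Gamma^*$, where $\Gamma$ is its set of letters;
- replace each remaining rich factor by the corresponding ${\downarrow}\gamma_\Gamma$.

All words of $J_0$ are proper subwords of $\delta$, so none is a candidate of $o$. On the other hand, $\delta\in J_g$. For the least $i$ such that $J_i$ contains a candidate, the pair $J_i,J_{i-1}$ has the required form.

(3 ⇒ 1) Suppose that all minimal candidates have length at most $K_0$. Put $I=P\Gamma^*P'$ and $J=P({\downarrow}\gamma_\Gamma)P'$. Obtain a word $w$ from $J$ by replacing each atom $\{\varepsilon,f\}$ with $f$, and each starred atom with $K_0$ copies of a listing of its letters. Then $w\in J$, and every word of $J$ of length at most $K_0$ is a subword of $w$. We use Section 4 with this $w$ and $K=\max(K_0,|w|)$.

Call a non-empty observation *bad* if it has a candidate in $I$ and no candidate that is a subword of $w$. By condition 3, a bad observation exists. Let $\iota$ be the vector that is $0$ on initial states and $\infty$ elsewhere. The second requirement says that $\iota[o]$ is $\infty$ on every final state.

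Call $z$ *light* if $\|[z]\|\le B$. Single events are light. Choose a bad observation $z_1\cdots z_R$ with as few light factors as possible.

Since $I$ is closed under subwords, this observation has a minimal candidate $u\in I$, and $|u|\le K_0$. Split a behaviour for $u$ along the factors, so that $u=u_1\cdots u_R$. By minimality of $u$, each $u_i$ belongs to an entry of $[z_i]$. Hence $|u_i|\le B$.

Write $u=xyx'$ with $x\in P$, $y\in\Gamma^*$ and $x'\in P'$. If $|y|\le3B$, then $y\preceq\gamma_\Gamma$. This would give $u\in J$ and so $u\preceq w$, which is excluded. Thus $y$ overlaps at least four of the $u_i$, and it contains two consecutive ones, $u_iu_{i+1}$, entirely.

The behaviour therefore follows a $\Gamma$-path on $z_iz_{i+1}$. Apply Lemma 5 to this path with $\varphi=\iota[z_1]\cdots[z_{i-1}]$, and replace $z_iz_{i+1}$ by the light observation it provides. The new observation has a candidate in $x\Gamma^*x'\subseteq I$. By monotonicity, its vector is still $\infty$ on all final states. So it is bad and has $R-1$ light factors, a contradiction. □

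### 5.2 Complexity

**Theorem 2.** *Deciding whether a system has a diagnoser in SqHS is co-2NEXPTIME-complete under polynomial-time reductions. Hardness holds with three faults.*

**Proof:** *Membership.* Guess $P$, $\Gamma$ and $P'$ as in Theorem 1. They have doubly exponential size.

A product of $h$ atoms is recognised by a deterministic scan that stores the index of the first usable atom. On reading $f$, it finds the first usable atom containing $f$. It stays there if that atom is starred, moves just past it if not, and fails if there is no such atom. The scan is monotone in the index.

To check that an observation has no candidate in $P({\downarrow}\gamma_\Gamma)P'$, it therefore suffices to maintain the least index reachable at each system state. There are at most $(h+2)^n$ such vectors. A behaviour with fault word in $P\Gamma^*P'$ can be followed at the same time. The existence of the observation is thus a reachability question in a graph of doubly exponential size.

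*Hardness.* We use the following tiling problem. The input consists of tiles $0,\dots,\tau-1$, horizontal and vertical constraints, an initial segment of the first row, and $d\ge1$ in unary. Put $L_j=2^{2^j}$. The question is whether the square of side $L_{d-1}$ can be tiled. This is 2NEXPTIME-complete by the standard encoding of computations as tilings (van Emde Boas, 1997). We build a system that is unbounded exactly when a tiling exists.

The observable events are one *cell* for each tile, delimiters $\mathtt e_0,\dots,\mathtt e_d$, markers $\mu_0,\dots,\mu_{d-1}$, and $\diamond$. The intended observations have the form
$$R_0R_1\cdots R_d\,\diamond^t,$$
where each $R_i$ ends with its only $\mathtt e_d$ and contains no $\diamond$. The *$j$-blocks* are the factors obtained by cutting $R_0\cdots R_d$ after every $\mathtt e_i$ with $i\ge j$. An observation is *well formed* if it has this form and satisfies the following conditions.

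- Every $0$-block has two cells.
- For $j<d$, every $j$-block $Y$ contains exactly one $\mu_j$. We write $\mathrm{bef}(Y)$ and $\mathrm{aft}(Y)$ for its numbers of cells before and after this marker.
- In each $(j+1)$-block, the first $j$-block has $\mathrm{bef}=0$ and the last has $\mathrm{aft}=1$.
- The $(d-1)$-blocks of $R_d$, called *rows*, satisfy the horizontal constraints, and the first row starts as prescribed.

For each $j$, each condition is checked by a small deterministic automaton. The system has a fault-free branch for the failure of each condition. So an ill-formed observation has the single minimal candidate $\varepsilon$.

The faults are $\mathtt a$, $\mathtt b$ and $\#$. Let $x_j$ be the number of cells in the first $j$-block of $R_j$, and let $\pi_j=\mathtt a^{x_0}\#\cdots\mathtt a^{x_{j-1}}\#$. The remaining branches give a well-formed observation exactly the following candidates.

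- **(C1)** For $j<d$ and consecutive $j$-blocks $Y,Y'$ in one $(j+1)$-block of some $R_i$ with $i>j$, the two words $\pi_j\,\mathtt a^y\,\#^{d+1-j}$ with
$$y=\mathrm{bef}(Y)+\mathrm{aft}(Y')+2\quad\text{or}\quad y=\mathrm{aft}(Y)+\mathrm{bef}(Y').$$
- **(C2)** Number the cells of $R_d$ outside its last row $0,\dots,N-1$. For each cell $i$ and each tile $c$ not allowed below it, the word $\pi_d\,\mathtt b^{\tau i+c}\,\mathtt a\,\mathtt b^{\tau(N-i)-c}\,\#$.
- **(C3)** The word $\pi_d\bigl(\prod_i\mathtt b^{c_i}\mathtt a\,\mathtt b^{\tau-c_i}\bigr)\#\,\mathtt a^t$, where $c_0,c_1,\dots$ are the tiles of $R_d$ outside its first row.

Each word can be emitted in one left-to-right pass with polynomially many states. All have exactly $d+1$ letters $\#$. Hence one is a subword of another if and only if this holds for each pair of corresponding $\#$-free segments.

Call level $j$ *correct* if $\mathrm{bef}(Y')=\mathrm{bef}(Y)+1$ for all its pairs in (C1). Let $j$ be the least incorrect level, or $d$ if there is none.

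By induction on $l\le j$, every $l$-block of $R_l,\dots,R_d$ has $L_l$ cells. Indeed, at a correct level $l$ the markers in an $(l+1)$-block run through $0,\dots,L_l-1$, so that block has $L_l^2=L_{l+1}$ cells.

At a level $l\le j$ with $l<d$, we thus have $x_l=L_l$. With $v=\mathrm{bef}(Y')-\mathrm{bef}(Y)$, the two exponents in (C1) are $L_l+2-v$ and $L_l+v$. They are at most $2L_l+2$. Both equal $L_l+1$ if $v=1$, and otherwise one is at most $L_l$.

If $j<d$, some word (C1) of level $j$ has $y\le x_j$. It is a subword of all words (C1) of higher levels, and of (C2) and (C3). So the minimal candidates belong to a finite set that does not depend on the observation.

If $j=d$, then $R_d$ is a square of the required side, and the words (C1) and (C2) range over a fixed finite set. No word (C1) is a subword of (C3). A word (C2) has as many letters $\mathtt b$ as (C3), so it is a subword of (C3) exactly when $c_i=c$. Therefore (C3) is minimal exactly when the vertical constraints hold.

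Every tiling can be presented by such an observation, with $t$ arbitrary. Hence the system is unbounded if and only if a tiling exists. □

### 5.3 Size of the Diagnoser

**Theorem 3.** *A system that has a diagnoser in SqHS has one with at most $\exp_4(O(n^2\log(2kn)))$ states. For every $d\geq1$, some bounded system with three faults and size polynomial in $d$ has a minimal candidate of length at least $\exp_2(d-1)$ and needs at least $\exp_4(d-1)$ diagnoser states.*

**Proof:** The upper bound follows from Lemma 1 and Theorem 1.

For the lower bound, use the system above with two tiles, no constraints and no $\diamond$. Allow any positive number of $d$-blocks in place of $R_d$. Each is subject to (C1) and each gives a word (C3). The same analysis shows that this system is bounded.

When all levels are correct, every word (C3) is minimal, since they all have the same length. There are $2^N$ possible such words, where $N=L_{d-1}^2-L_{d-1}\ge\exp_2(d-1)$, and each has length at least $N$. Every non-empty set of them occurs. Counting also $\{\varepsilon\}$, there are at least $2^{2^N}$ distinct minimal diagnoses. □

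## 6 Other Hypothesis Spaces

### 6.1 Admissible Spaces

Let $D$ be a downward-closed set of hypotheses whose fault words are accepted by an automaton with $h$ states. Let $M_D$ be the product of $M$ with this automaton, with all faults then renamed to a single fault. The minimal candidate of $o$ in $M_D$ is the least number of faults in a behaviour of $M$ with observation $o$ and hypothesis in $D$.

**Lemma 6.** *If $M$ is bounded in an admissible space, then $M_D$ is bounded. If $M_D$ is bounded, every observation with a candidate in $D$ has a behaviour with hypothesis in $D$ and at most $\Lambda(nh,1)$ faults.*

**Proof:** An observation with a candidate in $D$ has a minimal candidate in $D$. If $M$ is bounded, only finitely many fault words map to minimal candidates. The second statement is Theorem 1 with $k=1$. □

The next procedure runs the preferred-last strategy of Grastien et al. on all observations at once.

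**Theorem 4.** *In every admissible space, it is decidable whether a system has a diagnoser.*

**Proof:** We build a tree whose nodes are sequences of fault words, with the empty sequence at the root. At a node $u_1,\dots,u_j$, let $D$ be the set of hypotheses that lie above no $\mathit{hypo}(u_i)$. Construct $M_D$ and test whether it is bounded, using Theorem 2.

If it is not, then $M$ is unbounded by Lemma 6, and we stop. Otherwise the children of the node are obtained by appending any $u$ with $\mathit{hypo}(u)\in D$ and $|u|\le\Lambda(nh,1)$.

The tree is finitely branching. It has no infinite branch, because $\preceq$ is a well partial order. So it is finite.

Suppose all tests succeed, and fix an observation $o$. Descend from the root as long as $o$ has a candidate in $D$, each time appending the fault word of such a candidate. Lemma 6 guarantees a suitable child. When the descent stops, the appended candidates cover all candidates of $o$, so they include $\Delta_\preceq(o)$. Thus all minimal candidates occur in the finite tree, and $M$ is bounded. □

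### 6.2 The Multiset Hypothesis Space

**Theorem 5.** *Deciding whether a system has a diagnoser in MHS is TOWER-complete. If it has one, its minimal candidates and its smallest diagnoser have size at most $\exp_{O(k)}(n)$. For every $d\ge2$, both have size at least $\exp_d(1)$ for some bounded system with $2d$ faults and size polynomial in $d$.*

**Proof:** *Upper bounds.* Put $c_0=0$ and $c_{i+1}=\Lambda(n(c_i+1)^k,1)$. This sequence increases, and $c_k\le\exp_{O(k)}(n)$.

Let $M$ be bounded, and let $\delta$ be a minimal candidate of $o$. Suppose $\delta(f)\le c_i$ for all $f$ in a set $S$ of $i<k$ faults. Apply Lemma 6 to
$$D=\{v\mid v(f)\le\delta(f)\text{ for all }f\in S\}.$$
It gives a candidate $v\in D$ of $o$ with at most $c_{i+1}$ faults. Since $v$ is not strictly below $\delta$, some $f\notin S$ has $\delta(f)\le c_{i+1}$. After $k$ steps, $\delta$ has at most $K=kc_k$ faults in total. Lemma 1 now bounds the diagnoser.

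It follows that $M$ is bounded if and only if every candidate lies above a candidate of the same observation with at most $K$ faults. To test this, run the automaton of Lemma 1 together with one behaviour whose fault counts are capped at $K$. This takes time elementary in $K$ and the input size, so the problem is in TOWER.

*Lower bounds.* Put $T_j=\exp_j(1)$. We reduce from corridor tiling with $T_d$ columns and any number of rows, with a prescribed initial segment and last tile, and $d\ge2$ in unary. This encodes acceptance in space $T_d$ (van Emde Boas, 1997), so it is TOWER-hard (Schmitz, 2016).

Apart from $\diamond$, each observable event has a *level* in $\{0,\dots,d+1\}$. Events of level $d-1$ carry a tile, and events of lower levels carry a bit.

A $0$-block is an event of level $0$. A $(j+1)$-block is a non-empty sequence of $j$-blocks, its *children*, followed by an event of level $j+1$. The *content* of a block lists the symbols carried by the last events of its children. Its *width* $|Y|$ is its number of children. We read bit contents as binary numbers, least significant bit first.

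An observation is *well formed* if it is one $(d+1)$-block followed by $\diamond^t$ and satisfies the following conditions.

- Every $1$-block has width $2$.
- For $1\le j<d$, the first child of each $(j+1)$-block has a content of zeros only. Its last child, and no other, has a content of ones only.
- The contents of the $d$-blocks, viewed as rows, satisfy the horizontal and boundary conditions.

As before, a union of polynomially many small automata accepts the ill-formed observations without faults.

Let $Y$ be a $j$-block that has a next sibling. A symbol *clashes* with position $i$ of $Y$ in two cases: $j<d$ and it differs from bit $i$ of the content of $Y$ plus one, or $j=d$ and it is not allowed below tile $i$ of $Y$. A finite automaton scanning $Y$ knows which symbols clash when it reaches position $i$.

The faults are $\mathtt a_j,\mathtt b_j$ for $1\le j\le d$, and $\mathtt c$. Let $x_l$ be the width of the first $l$-block, and put $\pi_j=\sum_{1\le l<j}x_l(\mathtt a_l+\mathtt b_l)$. A well-formed observation has exactly the following candidates.

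- **(D1)** For $1\le j\le d$, consecutive sibling $j$-blocks $Y,Y'$, and positions $i,i'$ such that symbol $i'$ of $Y'$ clashes with position $i$ of $Y$, the multiset
$$\pi_j+(i+|Y'|-i')\,\mathtt a_j+(|Y|-i+i')\,\mathtt b_j .$$
- **(D2)** The multiset $\pi_{d+1}+t\,\mathtt c$.

The order of emission is irrelevant, and $x_l$ is the number of events of level $l-1$ before the first event of level $l$. So polynomially many states suffice.

Call level $j$ *correct* if it has no clash with $i=i'$. Let $j$ be the least incorrect level, or $d+1$ if there is none. By induction on $1\le l\le\min(j,d)$, all $l$-blocks have width $T_l$. Indeed, at a correct level $l<d$ the children of each $(l+1)$-block count from $0$ to $2^{T_l}-1$. The candidates (D1) of levels up to $\min(j,d)$ therefore range over a fixed finite set.

If $j\le d$, a clash with $i=i'$ gives the candidate $\pi_{j+1}$. It lies below (D2) and below all candidates (D1) of higher levels.

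If $j=d+1$, the observation encodes a tiling. Every candidate (D1) has $i\ne i'$, so at its level $l$ it has more than $T_l$ occurrences of $\mathtt a_l$ or of $\mathtt b_l$. Hence (D2) is minimal for every $t$. The system is thus unbounded if and only if a tiling exists.

Finally, remove $\diamond$ and $\mathtt c$, and use one unconstrained tile. The system is then bounded, and some minimal candidate has $T_d$ occurrences of $\mathtt a_d$. Each occurrence is emitted on reading a distinct event. So no observation shorter than $T_d$ has such a minimal candidate, and every diagnoser has at least $T_d$ states. □

The candidates (D1) explain the difference between the two spaces. In MHS, a fault can be counted over two separate stretches of the observation while another is counted in between. Two upper bounds then express the equality $i=i'$. In SqHS, a comparison with a fixed word carries only one position, and Lemma 2 applies.

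There is no conflict with the fact that SqHS refines MHS. Boundedness in SqHS implies boundedness in MHS, but it is a strictly stronger property. For large $d$, the last system above is bounded in MHS and, by Theorem 1, unbounded in SqHS.

### 6.3 Diagnosers with Counters

If a system can be known to have failed arbitrarily often, it has no diagnoser in MHS. Its diagnosis may still need only finite control, provided the certain faults are added up outside the automaton.

**Definition 3.** A *counting diagnoser* is a complete deterministic finite automaton whose transitions carry vectors of $\mathbb Z^F$ and whose states carry finite subsets of $\mathbb Z^F$. For every $o$, the minimal diagnosis in MHS must equal the set at the state reached, translated by the sum of the vectors along the way.

We use two known results on min-plus automata with integer weights. First, it is decidable whether such an automaton has a deterministic equivalent, also when accepting states and initial and final weights are allowed (Almagor, Arbel & Sheinvald, 2025, Theorem 20.5 and Remark 8.1). Second, equivalence with a given deterministic automaton is decidable (Almagor, Boker & Kupferman, 2022). A deterministic equivalent, if there is one, can therefore be found by enumeration.

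**Theorem 6.** *It is decidable whether a system has a counting diagnoser.*

**Proof:** We may assume that the system has a behaviour. Let $\lambda_f(o)$ be the least number of occurrences of $f$ in a candidate of $o$, and let $\lambda(o)$ be the vector of these numbers. Each $\lambda_f$ is computed by a min-plus automaton obtained from $M$.

A counting diagnoser computes $\lambda_f$ deterministically, with the least $f$-coordinate of each label as final weight. So we answer no unless every $\lambda_f$ is determinisable. Otherwise we construct the deterministic automata.

Take the product of $M$ with these automata. Give each fault transition the corresponding unit vector, and each observable transition the negated vector of deterministic weights. Put the negated initial and final weights on transitions from a new initial state and to a new final state. Remove the states that lie on no behaviour. A behaviour with observation $o$ and fault counts $v$ now has weight $v-\lambda(o)\ge0$. Hence no cycle is negative in any coordinate.

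Let $\psi_f(q)$ be the least $f$-weight of a path from the initial state to $q$. It is $0$ at both the initial and the final state. Adding $\psi(p)-\psi(q)$ to each transition from $p$ to $q$ makes all weights non-negative and preserves the weight of each behaviour. Spelling the weights out as faults gives a system $M'$ whose minimal diagnosis is $\Delta_\preceq(o)-\lambda(o)$.

If $M$ has a counting diagnoser, this difference depends only on the state reached, so $M'$ is bounded. Conversely, the product of a diagnoser of $M'$ with the deterministic automata for the $\lambda_f$ gives a counting diagnoser of $M$. Theorem 5 decides whether $M'$ is bounded. □

## 7 Related Work

### 7.1 Diagnosis of Discrete Event Systems

Diagnosers were introduced by Sampath et al. (1995), and Rintanen (2007) studied their size. Zhao et al. (2020) and Lamperti and Zanella (2024) restrict DES diagnosis to minimal *sets* of faults, for which finiteness is automatic. Jiang, Kumar and Garcia (2003) ask whether repeated faults can be detected with bounded delay. Lamperti et al. (2023) represent the complete set of fault sequences by regular expressions.

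The hypothesis spaces and preference orders used here are those of Grastien et al. (2023). To our knowledge, the existence of a diagnoser for the minimal diagnosis in these infinite spaces has not been decided before.

### 7.2 Limitedness and Weighted Automata

The closest earlier result is the case $k=1$ (Hashiguchi, 1982). In that case the problem is PSPACE-complete and a single exponential bound holds (Leung & Podolskiy, 2004), which is sharper than ours. Theorem 3 shows that no such bound holds with three faults.

Nested distance desert automata (Kirsten, 2005) and regular cost functions (Colcombet, 2009) have several counters, but assign one number to each input. They do not bound all Pareto-minimal or subword-minimal outputs.

Our problem can also be read as the finite-image problem for automata weighted by antichains of vectors or of words. Droste et al. (2021) decide that problem for past-finite monotonic semirings. This class excludes the min-plus semiring, and it excludes ours. Theorem 6 extends the determinisation theorem of Almagor et al. (2025), on which it relies, from least costs to Pareto fronts, with counting diagnosers as the deterministic model.

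### 7.3 Origins of the Techniques

Passing to an idempotent power that loses a fault-free cycle is a form of the stabilisation of Leung (1991) and Simon (1994). The induction on disjoint threads in Lemma 4 resembles the isolation of independent runs by Almagor et al. (2025), and its labelling step is the usual proof of the Erdős–Szekeres theorem.

Products are the ideals of the subword order (see Goubault-Larrecq et al., 2019). Factorisations by richness are familiar from piecewise testability (Karandikar, Kufleitner & Schnoebelen, 2015). The tree in Theorem 4 is in the spirit of Valk and Jantzen (1985). The nested counters in our lower bounds go back to Stockmeyer (1974).

## 8 Conclusion and Future Work

We have shown that it is decidable, in every admissible hypothesis space, whether the minimal diagnosis of a finite-state system can be compiled into a diagnoser. For sequences and multisets we determined the complexity of this question, and the size at which the hypothesis space can safely be truncated when a truncation exists. Recording the order of faults makes both elementary, while recording only their number does not.

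Several questions remain open. We do not know the exact complexity for SqHS with two faults, or the exact tower height for MHS with a fixed number of faults. Theorem 6 gives no complexity bound. We also do not know whether its analogue holds for sequences, where the diagnoser would output a growing common prefix of the minimal candidates.
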